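# Learning Kronecker-Factored Preconditioners on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a first-order method can minimize a smooth, strongly convex function as fast as if it knew the best Kronecker-factored preconditioner. Guarantees of this kind have been available for diagonal matrices and other convex sets of preconditioners. They do not cover the nonconvex family used by Shampoo and K-FAC. We answer the question affirmatively by reducing it to dynamic regret minimization on a Hadamard manifold.

For $m\times n$ parameters, our method needs $O(\sqrt{\kappa_*}(\ln\frac1\epsilon+(m+n)\ln^2\kappa_0))$ queries and $O(m^2+n^2)$ memory. Here $\kappa_0$ is the original condition number and $\kappa_*$ is the optimally preconditioned one. The method also tracks a drifting preconditioner, and its dependence on geodesic distance and path length is optimal for deterministic methods. A second method attains the exact optimal convergence exponent without knowing any problem parameter.

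## 1 Introduction

Preconditioning is a basic tool in optimization for machine learning. A gradient method that measures steps in the norm of a positive definite matrix $H$ converges at a rate set by the condition number in that norm. Dense matrices are expensive, so $H$ is taken from a structured family. For a weight matrix $X\in\mathbb R^{m\times n}$, a prominent choice is the *Kronecker-factored* operator $X\mapsto LXR$ (Martens and Grosse, 2015; Gupta et al., 2018).

The best member of the family is unknown, and one would like to match its rate from gradients alone. Kunstner et al. (2023) formalized this goal for diagonal matrices, and Gao et al. (2025) treated convex sets of matrices. Both search the family by convex methods. An average of Kronecker products is generally not a Kronecker product, and relaxing to all matrices costs $(mn)^2$ memory. To our knowledge, it has remained open whether a method that stores only Kronecker factors can match the best Kronecker preconditioner, even without acceleration.

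**Table 1.** Query bounds, with $E=\ln(1/\epsilon)$. In each row, $\kappa_*$ refers to the family in that row.

| Method | Family | Queries |
|---|---|---|
| Kunstner et al. (2023) | diagonal | $O(\sqrt{mn}\,\kappa_*E)+\tilde O(mn)$ |
| Gao et al. (2025) | convex | $O(\kappa_*E)$ as $\epsilon\to0$ |
| PILOT | Kronecker | $O(\sqrt{\kappa_*}(E+(m+n)\ln^2\kappa_0))$ |
| PILOT, $J$ problems | geodesic | $O(\sqrt\kappa\,(J(E+D)+D^2+DP_J))$ |
| Lower bound | Kronecker | $\Omega(\sqrt\kappa\,(JE+D^2+DP_J))$ |
| PILOT$_e$ | geodesic | $(1+o(1))\,E/\ln\frac1{1-1/\sqrt{\kappa_*}}$ |

We build on the idea of Hu, Wang and Abernethy (2023). When a nonconvex decision set is a Hadamard manifold and the losses are convex along its geodesics, a learner can compete with a moving comparator at a price set by its path length. Our objective lives in Euclidean space, and the manifold is the space of factors $(L,R)$. We allow a sequence of objectives $f_1,\dots,f_J$ with comparator preconditioners $u_1,\dots,u_J$. Three quantities govern the cost: the condition numbers $\kappa_j\le\kappa$ that the comparators achieve, a bound $D$ on their distance from the identity, and the path length
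$$P_J=\sum_{j=2}^J d(u_j,u_{j-1}).$$
We call the resulting algorithms PILOT, for *preconditioners intrinsically learned online from transcripts*.

Two difficulties arise. The first is to find the losses. The objective value after a preconditioned step need not be geodesically convex in the factors, and it says little about an accelerated run. We instead arrange that each run either makes progress or exhibits a vector whose length is badly misjudged. The second is curvature. The general analysis of Riemannian online gradient descent loses a factor of order $D$, which would turn $m+n$ into $(m+n)^{3/2}$. We show that this factor is absent for our losses.

We make the following contributions.

- We prove that explicit gradient steps on two Kronecker factors satisfy the Euclidean regret inequality, with no curvature constant (Theorem 1).
- We match the accelerated rate of the best Kronecker preconditioner (Corollary 1) and compete with sequences of them (Theorem 2). The query bounds extend to several layers and to tensors of any order.
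- We show that the overhead $\sqrt\kappa(D^2+DP_J)$ is necessary (Theorem 3).
- We show that an unknown preconditioner costs nothing in the convergence exponent (Theorem 4).

## 2 Preliminaries

**Preconditioned optimization.** Let $f$ be differentiable on a Euclidean space. A *query* at $x$ returns $f(x)$ and $\nabla f(x)$ exactly. Write $\|x\|_H^2=\langle x,Hx\rangle$ and $B_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We call $H\succ0$ a *$\kappa$-preconditioner* for $f$ if
$$\frac1{2\kappa}\|y-x\|_H^2\le B_f(y,x)\le\frac12\|y-x\|_H^2\quad\text{for all }x,y.\tag{1}$$
This implies cocoercivity (Nesterov, 2004, Theorem 2.1.5):
$$\|\nabla f(y)-\nabla f(x)\|_{H^{-1}}^2\le\langle\nabla f(y)-\nabla f(x),y-x\rangle.\tag{2}$$
For a given family, $\kappa_*$ is the infimum of those $\kappa$ for which it contains a $\kappa$-preconditioner.

Given a starting point $x_0$ and $\epsilon\in(0,1/2]$, an *$\epsilon$-solution* is a queried point with $\|\nabla f(x)\|\le\epsilon\|\nabla f(x_0)\|$. If the Euclidean condition number is at most $\kappa_0$, such a point has relative function gap at most $\kappa_0\epsilon^2$. Problems in a sequence are solved in order. Throughout, $E=\ln(1/\epsilon)$.

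**Hadamard manifolds.** A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive curvature. We write $d$ for its distance and $\Pi_{\mathcal N}$ for projection onto a closed geodesically convex set $\mathcal N$. A function is geodesically convex if it is convex along each geodesic.

The positive definite matrices form a Hadamard manifold with distance $d_{\rm pd}(A,A')=\|\ln(A^{-1/2}A'A^{-1/2})\|_F$. Its geodesics are $t\mapsto A^{1/2}e^{tX}A^{1/2}$ for symmetric $X$, with speed $\|X\|_F$. Congruences and inversion are isometries (Bhatia, 2007, Chapter 6). Appendix D states the other published results that we use.

## 3 Related Work

We first discuss Euclidean approaches to learning a preconditioner, and then the geometric work behind ours.

### 3.1 Learning Preconditioners in Euclidean Space

**Competitive rates.** Kunstner et al. (2023) find diagonal preconditioners by cutting planes, and Gao et al. (2025) use online convex optimization. Jambulapati et al. (2023) compute near-optimal diagonal preconditioners for linear systems. Xie et al. (2025) analyze adaptive methods for families derived from matrix algebras, which include one-sided Shampoo but exclude the two-sided family. Khodak et al. (2024) learn a solver's relaxation parameter across a sequence of linear systems.

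**Dense preconditioners.** The principle that a run either progresses or improves the preconditioner comes from Dunagan and Harvey (2007). Vladu (2023) extends it to slowly changing Hessians, and Jiang et al. (2023) learn quasi-Newton matrices by regret minimization. These methods learn unstructured matrices.

### 3.2 Kronecker Structure and Learning on Manifolds

Wang et al. (2021) bound the static regret of Riemannian online gradient descent. Hu et al. (2023) prove path length and small-loss bounds on its dynamic regret, and our proof of Theorem 2 adapts their argument. Implicit steps are known to avoid curvature constants (Bačák, 2014; Roux et al., 2025).

Geodesic convexity of log-norms is familiar from covariance estimation (Wiesel, 2012) and scaling problems (Bürgisser et al., 2019). X.-L. Li (2018) fits Kronecker preconditioners to a sum of a squared norm and a squared dual norm. Our update resembles his and the coupled updates of Lin et al. (2025). Doğan et al. (2025) show that optimal preconditioning of a given matrix is geodesically convex, and they give algorithms for its Frobenius condition number. Z. Li (2026) also studies structured preconditioners in this geometry. Our subject is the query complexity of a general objective, whose Hessian varies and is never observed.

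## 4 Curvature-free Regret Bound for Preconditioners

This section develops the online learner. We begin with the property that replaces convexity of the family.

**Definition 1.** A *geodesic family* is a Hadamard manifold $\mathcal M$ with a base point $o$ and a map $\theta\mapsto H_\theta\succ0$, where $H_o=I$, such that
$$\ell_{s,v}(\theta)=\ln\big(\|s\|_{H_\theta}^2+\|v\|_{H_\theta^{-1}}^2\big)$$
is geodesically convex and 1-Lipschitz for every $(s,v)\ne(0,0)$.

**Lemma 1.** *The order-$k$ Kronecker family $H_\theta=A_1\otimes\dots\otimes A_k$, with $\theta=(A_1,\dots,A_k)$ and $d(\theta,\theta')^2=k\sum_i d_{\rm pd}(A_i,A_i')^2$, is geodesic. So is a direct sum of such families, one per layer, with the product metric.*

Given a loss $\ell$ and $\eta\in(0,1]$, the learner moves to $\theta'=\mathrm{Step}(\theta,\ell,\eta)$. In any geodesic family we may take the proximal step, which needs no queries:
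$$\theta'=\operatorname*{argmin}_{\vartheta}\Big\{\ell(\vartheta)+\frac{d(\theta,\vartheta)^2}{2\eta}\Big\}.\tag{3}$$

For $H_{(L,R)}X=LXR$, we may instead take an explicit Riemannian gradient step when $s=0$ or $v=0$. For $\ell_{S,0}$, put $Z\propto L^{1/2}SR^{1/2}$ and $\sigma=-1$. For $\ell_{0,V}$, put $Z\propto L^{-1/2}VR^{-1/2}$ and $\sigma=1$. Normalize $\|Z\|_F=1$ and set
$$L'=L^{1/2}e^{\sigma\eta ZZ^\top/2}L^{1/2},\qquad R'=R^{1/2}e^{\sigma\eta Z^\top Z/2}R^{1/2}.\tag{4}$$
For several layers, take $L,R,S,V$ block diagonal. The update preserves this form.

**Theorem 1.** *For either step and every $u\in\mathcal M$, we have $d(\theta,\theta')\le\eta$ and*
$$2\eta\big(\ell(\theta)-\ell(u)\big)\le d(\theta,u)^2-d(\theta',u)^2+\eta^2.\tag{5}$$

**Remark 1.** The statement is standard for (3). For (4), the general analysis of Hu et al. (2023) gives $\zeta\eta^2$ as the last term, where $\zeta$ grows linearly with the diameter. We apply the cosine law at $\theta'$, where nonpositive curvature helps. Since (4) preserves the singular vectors of $Z$ and their order, the resulting inner product can be bounded by majorization. The proof is in Appendix A.

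## 5 Path Length Query Bound

We now use (5) to bound the number of queries.

**Assumption 1.** The learner is given $\bar\kappa\ge1$ and a closed geodesically convex set $\mathcal N\ni o$. Every $\theta\in\mathcal N$ satisfies $d(o,\theta)\le D$ and $e^{-\Lambda}I\preceq H_\theta\preceq e^\Lambda I$.

By Definition 1, one may always take $\Lambda=D$.

**Inner algorithm.** The inner method is a variant of OGM-G (Kim and Fessler, 2021) and FISTA-G (Lee et al., 2021). Its analysis uses only convexity and a descent condition that it checks. It can therefore be run with an arbitrary preconditioner.

> **Algorithm 1: Probe$(x,\theta,N)$**
>
> Set $H=H_\theta$, $y_{-1}=y_0=x$, $t_N=1$, and $t_{i-1}=\sqrt{t_i^2+t_i+1}$ for $i=N,\dots,1$.
>
> 1. For $i=1,\dots,N$, compute and query
> $$x_i=y_{i-1}+\tfrac{t_i}{t_{i-1}+1}(y_{i-1}-y_{i-2}),\qquad y_i=x_i-\tfrac16H^{-1}\nabla f(x_i).$$
> If $B_f(y_i,x_i)>3\|y_i-x_i\|_H^2$, return **grow** with the loss $\ell_{0,v}$, where $v=\nabla f(y_i)-\nabla f(x_i)$.
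> 2. If $\|\nabla f(x_N)\|_{H^{-1}}\le e^{-1}\|\nabla f(x)\|_{H^{-1}}$, return **success** with the point $x_N$.
> 3. Otherwise return **shrink** with the loss $\ell_{s,0}$, where $s=y_N-x$.

**Lemma 2.** *Let $H_u$ be a $\kappa$-preconditioner for $f$. A loss returned with grow satisfies $\ell(\theta)-\ell(u)\ge1$. A loss returned with shrink satisfies $\ell(\theta)-\ell(u)\ge2\ln\frac N{100\sqrt\kappa}$.*

**Outer algorithm.** A short probe may fail even with a good preconditioner. We therefore make the step after a shrink proportional to the length of the failed probe.

> **Algorithm 2: PILOT**
>
> Set $\theta=o$, and let $\bar N$ be the least power of two with $\bar N\ge300\sqrt{\bar\kappa}$. For each problem, set $x$ to its starting point and repeat the following round until $x$ is an $\epsilon$-solution.
>
> 1. Call Probe$(x,\theta,N)$ for $N=1,2,4,\dots,\bar N$, stopping at the first grow or success.
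> 2. After a success, replace $x$ by the returned point.
> 3. If no call returned a loss, set $w=0$. Otherwise let $\ell$ be the last loss returned. Set $w=\bar N$ if it came with grow, and set $w$ to the length $N$ of its probe if it came with shrink. Update $\theta\leftarrow\Pi_{\mathcal N}\mathrm{Step}(\theta,\ell,w/\bar N)$.

**Theorem 2.** *Under Assumption 1, let $u_1,\dots,u_J\in\mathcal N$ be any sequence such that $H_{u_j}$ is a $\kappa_j$-preconditioner for $f_j$, with $\kappa_j\le\bar\kappa$. PILOT finds $\epsilon$-solutions of all $J$ problems using*
$$O\Big(\sum_{j=1}^J\sqrt{\kappa_j}\,(E+\Lambda)+\sqrt{\bar\kappa}\,(D^2+DP_J)\Big)$$
*queries. The constant is absolute, and the algorithm knows neither $P_J$ nor the individual $\kappa_j$.*

**Proof sketch.** A round costs $O(1+w)$ queries. If $w$ is much larger than $\sqrt{\kappa_j}$, Lemma 2 gives regret at least one, and (5) lowers $d(\theta,u_j)^2$ by $w/\bar N$. The total decrease available is $O(D^2+DP_J)$. The remaining rounds are charged to reductions of the gradient norm. Appendix B contains the proofs for this section.

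Specializing to one problem answers the question of the introduction.

**Corollary 1.** *Consider the order-$k$ Kronecker family, with one or several layers, and let $r$ be the sum of the side lengths of all factors. Suppose we know $\kappa_0\ge2$ such that $f$ is 1-strongly convex and $\kappa_0$-smooth in the Euclidean norm. Without knowing $\kappa_*$, one can find an $\epsilon$-solution using*
$$O\big(\sqrt{\kappa_*}\,(E+kr\ln^2\kappa_0)\big)$$
*queries. For an $m\times n$ layer, the method stores $O(m^2+n^2)$ numbers and performs $O(1)$ matrix products and eigendecompositions, of side at most $\max(m,n)$, per query.*

**Remark 2.** Suppose the oracle hides $f(X)=\sum_{a,b}\phi((AXB-C)_{ab})$, with $A,B$ invertible $n\times n$ matrices and $\frac12\le\phi''\le1$. Then $\kappa_*\le2$, although every diagonal or one-sided preconditioner can be arbitrarily poor. With $n^2$ variables, PILOT uses $O(E+n\ln^2\kappa_0)$ queries and linear memory.

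The overhead in Theorem 2 is necessary even for quadratics.

**Theorem 3.** *Let $\kappa\ge4$, $\epsilon\le\kappa^{-1/2}$, $D>0$, $J,n\ge1$ and $0\le P\le JD$. For all sufficiently large $m$ and every deterministic algorithm, there are $J$ quadratics on $\mathbb R^{m\times n}$ with the following properties. They have Kronecker $\kappa$-preconditioners $H_{u_j}$ with $d(o,u_j)\le D$ and $P_J\le P$. Starting each problem at $0$, the algorithm needs*
$$\Omega\big(\sqrt\kappa\,(JE+D^2+DP)\big)$$
*queries to find $\epsilon$-solutions.*

With $\bar\kappa=\kappa$, Theorems 2 and 3 agree up to an absolute constant when $J=1$, and for every $J$ when $E\ge D$.

## 6 Exact-exponent Bound

PILOT loses a constant factor in the leading term. In this section we remove that factor, at the price of storing the transcript of each run.

Let $0<\mu<\nu$. By Lemma 6, finitely many oracle answers are consistent with a function that is $\mu$-strongly convex and $\nu$-smooth in $\|\cdot\|_H$ exactly when every ordered pair $(y,x)$ of query points satisfies
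$$\frac1\nu\|v\|_{H^{-1}}^2+\mu\|s\|_H^2\le2B_f(y,x)+\frac{2\mu}\nu B_f(x,y),\tag{6}$$
where $s=y-x$ and $v=\nabla f(y)-\nabla f(x)$.

The right side does not involve $H$, and the logarithm of the left side is one of our losses. We can thus run any deterministic method as a black box. Either its guarantee on the gradient norm holds for the observed run, or its transcript supplies a loss. We apply this to ITEM, the optimal method of Taylor and Drori (2023).

> **Algorithm 3: PILOT$_e$**
>
> For stages $b=1,2,\dots$, set $\gamma=1/b$, $\eta=\gamma^2/4$, $\hat\kappa=1$ and $\theta=o$. Let $x$ be the queried point of least Euclidean gradient norm, or $x_0$ in the first stage. Repeat $b^7$ times:
>
> 1. Run $b$ steps of ITEM from $x$ in the inner product of $H_\theta$, with $\nu=e^\gamma$ and $\mu=e^{-\gamma}/\hat\kappa$. Query its output $z$.
> 2. If these $b+1$ queries satisfy (6) with $H=H_\theta$, set $x\leftarrow z$. Otherwise take a violating pair and update $\theta$ by (3), with loss $\ell_{s/\sqrt{\hat\kappa},\,v}$ and step size $\eta$.
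> 3. After every $b^5$ such updates in the stage, set $\hat\kappa\leftarrow e^\gamma\hat\kappa$ and reset $\theta\leftarrow o$.

**Lemma 3.** *Let $K=e^{2\gamma}\hat\kappa$. If a run has no violation, then*
$$\|\nabla f(z)\|_{H_\theta^{-1}}\le K^{3/2}(1-K^{-1/2})^b\,\|\nabla f(x)\|_{H_\theta^{-1}}.$$
*If it has a violation, $\hat\kappa>1$, and $H_u$ is a $\hat\kappa$-preconditioner, then its loss satisfies $\ell(\theta)-\ell(u)\ge\eta$.*

**Theorem 4.** *In any geodesic family, let $H_u$ be a $\kappa$-preconditioner for $f$, with $\kappa>1$. For every $T$, one of the first $T$ queries of PILOT$_e$, denoted $\hat x_T$, satisfies*
$$\|\nabla f(\hat x_T)\|\le e^{CT^{8/9}}\Big(1-\frac1{\sqrt\kappa}\Big)^T\|\nabla f(x_0)\|,$$
*where $C$ depends only on $\kappa$ and $d(o,u)$. In particular, taking $\hat x_T$ to be the query of least gradient norm,*
$$\limsup_{T\to\infty}\big(f(\hat x_T)-\min f\big)^{1/T}\le\big(1-1/\sqrt{\kappa_*}\big)^2.$$

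**Remark 3.** No dimension-free bound can have a base smaller than $1-1/\sqrt\kappa$, even for a deterministic method that is given $H_u$ (Drori and Taylor, 2022). We have not optimized the power $8/9$. The proofs are in Appendix C.

## 7 Conclusion

Online learning on a Hadamard manifold lets a first-order method match the accelerated rate of the best Kronecker preconditioner, with optimal overhead in geodesic distance and path length. Our results assume exact gradients and strong convexity. The lower bound concerns deterministic algorithms and takes $m$ large, so it does not establish the worst-case dependence on $m+n$. Natural next steps are to allow stochastic gradients and to attain the exact exponent with the memory of PILOT.

## Appendix A. Omitted Proofs for Section 4

### A.1 Proof of Lemma 1

Along a unit-speed geodesic, the factors are $A_i^{1/2}e^{tX_i}A_i^{1/2}$ with $k\sum_i\|X_i\|_F^2=1$. Hence $H(t)=H^{1/2}e^{tX}H^{1/2}$, where $X$ is the Kronecker sum of the $X_i$ and $\|X\|_{\rm op}\le\sum_i\|X_i\|_F\le1$. With several layers, $X$ is block diagonal and each block obeys the same bound.

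Diagonalizing $X$ writes $\ell_{s,v}$ along the geodesic as $\ln\sum_jc_je^{t\xi_j}$, with $c_j\ge0$ and $|\xi_j|\le1$. This is convex and 1-Lipschitz in $t$. ∎

### A.2 Proof of Theorem 1

**The proximal step.** Let $\delta=d(\theta,\theta')$. Lemma 5(c) with $u=\theta$ gives $\delta^2\le\eta(\ell(\theta)-\ell(\theta'))\le\eta\delta$, so $\delta\le\eta$. For general $u$, combine Lemma 5(c) with $\ell(\theta')\ge\ell(\theta)-\delta$ and $2\eta\delta-\delta^2\le\eta^2$. This gives (5).

**The explicit step.** Inversion exchanges the two cases of (4), so consider $\ell=\ell_{S,0}$. Rescale $S$ so that $\ell(\theta)=0$. Write the singular value decomposition
$$Z=\sum_{i=1}^h\sqrt{p_i}\,a_ib_i^\top,\qquad p_1\ge\dots\ge p_h>0,\qquad\sum_ip_i=1.$$
Since $k=2$, we have $d(\theta,\theta')^2=\eta^2\|p\|_2^2\le\eta^2$.

Apply the congruences by $e^{\eta ZZ^\top/4}L^{-1/2}$ and $e^{\eta Z^\top Z/4}R^{-1/2}$ to the two factors, and transform $S$ so that the loss is preserved. In these coordinates,
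$$\theta'=(I,I),\qquad\theta=(e^{\eta ZZ^\top/2},e^{\eta Z^\top Z/2}),\qquad S=\sum_i\sqrt{p_i'}\,a_ib_i^\top,$$
where $p_i'=p_ie^{-\eta p_i}$. The map $p\mapsto pe^{-\eta p}$ increases on $[0,1]$, so $p_1'\ge\dots\ge p_h'$.

Write $u=(e^X,e^Y)$ and $\xi_i=a_i^\top Xa_i+b_i^\top Yb_i$. The tangent vectors at $\theta'$ pointing to $\theta$ and to $u$ have inner product $\eta\sum_ip_i\xi_i$. Lemma 5(b) yields
$$d(\theta',u)^2\le d(\theta,u)^2-\eta^2\|p\|_2^2+2\eta\sum_ip_i\xi_i.\tag{7}$$

Put $S_t=e^{tX/2}Se^{tY/2}$, and let $q_1\ge\dots\ge q_h>0$ be the squared nonzero singular values of $S_1$. Then $\ell(u)=\ln\sum_iq_i$. We claim that
$$\sum_{i\le j}\xi_i\le\sum_{i\le j}\ln\frac{q_i}{p_i'}\qquad(j=1,\dots,h).\tag{8}$$

For positive definite $A,B$ and any $M$, the number $\|A^{1/2}MB^{1/2}\|_{\rm op}^2$ is the spectral radius of $AMBM^\top$. It is therefore at most $\|AMB\|_{\rm op}\|M\|_{\rm op}$. Applied to $j$th exterior powers, this shows that
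$$\varphi(t)=2\ln\|{\wedge^j}S_t\|_{\rm op}=\sum_{i\le j}\ln\sigma_i(S_t)^2$$
is midpoint convex. It is continuous, hence convex.

Let $U=[a_1,\dots,a_j]$ and $V=[b_1,\dots,b_j]$. Then $\varphi(t)\ge\ln\big(\det(U^\top S_tV)^2\big)$, with equality at $t=0$. With $\Sigma=\operatorname{diag}(\sqrt{p_i'})_{i\le j}$, the derivative of the right side at $0$ is
$$\operatorname{tr}\big(\Sigma^{-1}(U^\top XU\Sigma+\Sigma V^\top YV)\big)=\sum_{i\le j}\xi_i.$$
Thus $\varphi(1)-\varphi(0)\ge\varphi'(0^+)\ge\sum_{i\le j}\xi_i$, which is (8).

Multiply (8) by $p_j-p_{j+1}\ge0$, with $p_{h+1}=0$, and sum over $j$. By Jensen's inequality,
$$\sum_ip_i\xi_i\le\sum_ip_i\ln\frac{q_i}{p_i}+\eta\|p\|_2^2\le\ell(u)+\eta\|p\|_2^2.$$
Substituting into (7) and using $\ell(\theta)=0$ proves (5). ∎

## Appendix B. Omitted Proofs for Section 5

### B.1 Proof of Lemma 2

**Grow.** Put $s=y_i-x_i$. Convexity and the failed test give $\langle v,s\rangle\ge B_f(y_i,x_i)>3\|s\|_H^2$. By Cauchy–Schwarz and (2),
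$$\|v\|_{H^{-1}}^2\ge\frac{\langle v,s\rangle^2}{\|s\|_H^2}>3\langle v,s\rangle\ge3\|v\|_{H_u^{-1}}^2.$$
The claim follows because $\ln3>1$.

**Shrink.** All descent tests were passed. With $F=f(x)-f(y_N)$, we first prove
$$\|\nabla f(x_N)\|_{H^{-1}}^2\le576F/N^2.\tag{9}$$
Let $(\cdot,\cdot)$ and $|\cdot|$ denote the inner product and norm of $6H$, and put $g_i=x_i-y_i$. The test gives $f(y_i)\le f(x_i)-\frac12|g_i|^2$. By convexity, for every $y$,
$$f(y_i)-f(y)\le(g_i,y_i-y)+\tfrac12|g_i|^2.\tag{10}$$

Define $c_1=1$, $a_i=c_i/t_i$ and $c_{i+1}=c_i+a_i$. Put $\delta_i=y_i-y_{i-1}$ and $h_i=x_i-y_{i-1}$, so that $g_i=h_i-\delta_i$ and $h_1=0$. For $i\ge2$, the momentum coefficient equals $a_{i-1}/a_i$. Hence $a_ih_i=a_{i-1}\delta_{i-1}$, and by induction $a_ih_i=-\sum_{l<i}a_lg_l$. It follows that
$$\sum_{i<N}a_i(g_i,y_i-y_N)=\sum_{i\le N}a_i(h_i,\delta_i).$$

Add (10) with $y=y_{i-1}$ and weight $c_i$ for $i\le N$, and with $y=y_N$ and weight $a_i$ for $i<N$. The left sides sum to $-F$, so
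$$\begin{aligned}
\tfrac12a_N|g_N|^2-F
&\le\sum_{i=1}^N\Big[c_i(h_i-\delta_i,\delta_i)+a_i(h_i,\delta_i)+\tfrac12c_{i+1}|h_i-\delta_i|^2\Big]\\
&=\tfrac12\sum_{i=1}^N\Big[c_{i+1}|h_i|^2-(c_i-a_i)|\delta_i|^2\Big].
\end{aligned}$$
The last sum vanishes. Indeed $h_1=0$, $c_N=a_N$, and for $i<N$,
$$c_{i+2}|h_{i+1}|^2=c_i\frac{t_{i+1}^2+t_{i+1}}{t_i(t_i+1)}|\delta_i|^2=c_i\frac{t_i^2-1}{t_i(t_i+1)}|\delta_i|^2=(c_i-a_i)|\delta_i|^2.$$

Next, $t_i\ge1+(N-i)/2$ and $1+1/t_i=(t_{i-1}^2-1)/t_i^2$. Therefore
$$2a_N=c_{N+1}=t_0^2\prod_{i=0}^{N-1}(1-t_i^{-2})\ge\frac{N^2}4\prod_{l\ge3}\Big(1-\frac4{l^2}\Big)=\frac{N^2}{24}.$$
Thus $|g_N|^2\le96F/N^2$. Since $|g_N|^2=\frac16\|\nabla f(x_N)\|_{H^{-1}}^2$, this proves (9).

Let $G=\|\nabla f(x)\|_{H^{-1}}$ and $s=y_N-x$. The probe did not succeed, so (9) and convexity give
$$\frac{N^2G^2}{576e^2}<F\le G\|s\|_H.$$
In particular $F>0$ and $s\ne0$. By (1),
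$$\frac{\|s\|_{H_u}^2}{2\kappa}\le B_f(y_N,x)\le G\|s\|_H\le\frac{576e^2}{N^2}\|s\|_H^2.$$
The claim follows from $1152e^2<10^4$. ∎

### B.2 Proof of Theorem 2

We bound an arbitrary finite prefix of the rounds, which also proves termination. Let $S_j$ count the successful rounds on problem $j$, let $W_j$ be the sum of $w$ over all its rounds, and put $W=\sum_jW_j$. Set $b_j=100\sqrt{\kappa_j}\le\bar N/3$.

**One round.** Let $\Delta$ be the decrease of $d(\theta,u_j)^2$ in a round with $w>0$, and let $\varrho=\ell(\theta)-\ell(u_j)$. Theorem 1, Lemma 5(a) and $\eta=w/\bar N\le1$ give $\bar N\Delta\ge w(2\varrho-1)$. Equivalently,
$$w\le\bar N\Delta+2w(1-\varrho).$$
An unsuccessful round ends with grow, or with shrink at length $\bar N$. In both cases $\varrho\ge1$ by Lemma 2. In a successful round, $\varrho\ge2\ln(w/b_j)$, so
$$2w(1-\varrho)\le2b_j\max_{z>0}z(1-2\ln z)=4e^{-1/2}b_j\le3b_j.$$
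Thus every round, including those with $w=0$, satisfies
$$w\le\bar N\Delta+3b_j\mathbf 1\{\text{success}\}.\tag{11}$$

**Path length.** Distances in $\mathcal N$ are at most $2D$. Replacing $u_{j-1}$ by $u_j$ therefore raises the squared distance to $\theta$ by at most $4D\,d(u_j,u_{j-1})$. Telescoping gives
$$\sum\Delta\le D^2+4DP_J.\tag{12}$$

**Number of successes.** Consider $\psi=\ln\|\nabla f_j(x)\|_{H_\theta^{-1}}$. A success lowers it by at least one. An update moves $\theta$ by at most $w/\bar N$, so it raises $\psi$ by at most $w/(2\bar N)$. When a round starts, $x$ is not an $\epsilon$-solution, so $\psi$ is at most $E+\Lambda$ below its initial value on this problem. Applying this to the last round gives
$$S_j\le1+E+\Lambda+\frac{W_j}{2\bar N}.\tag{13}$$

Sum (11), insert (12) and (13), and use $3b_j\le\bar N$. We obtain
$$W\le\bar N(D^2+4DP_J)+3(1+E+\Lambda)\sum_jb_j+\frac W2.$$
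A probe uses at most $2N$ queries, so a round uses at most $8w+2$. There are at most $\sum_jS_j+W/\bar N$ rounds, and one initial query per problem. Since $E\ge\ln2$ and $\bar N\le600\sqrt{\bar\kappa}$, the theorem follows. ∎

### B.3 Proof of Corollary 1

The matrix $\kappa_0I$ is a $\kappa_0$-preconditioner. Hence the family contains a $\kappa$-preconditioner $H_u$ with $\kappa=\min(2\kappa_*,\kappa_0)$. By (1), $I\preceq H_u\preceq\kappa_0^2I$.

Within each layer, rescale the factors to have equal smallest eigenvalues, keeping their product fixed. Every factor then has spectrum in $[1,\kappa_0^2]$, so $d(o,u)\le D:=2\sqrt{kr}\ln\kappa_0$.

Let $\mathcal N$ be the ball of radius $D$ about $o$. If $\bar\kappa\ge\kappa$, Theorem 2 bounds the cost by $C\sqrt{\bar\kappa}(E+D^2)$ for an absolute constant $C$. Run PILOT afresh with $\bar\kappa=1,4,16,\dots$, aborting each run at this budget. Any output is valid, because the stopping rule is checked directly. The budgets grow geometrically and sum to $O(\sqrt\kappa(E+D^2))$.

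For $k=2$, use (4). Projection onto $\mathcal N$ replaces $(L,R)$ by $(L^\tau,R^\tau)$, with $\tau=\min(1,D/d(o,\theta))$. A probe stores a constant number of matrices, and the $t_i$ can be regenerated in order from $t_0$. ∎

### B.4 Proof of Theorem 3

We use the classical resisting oracle (Nemirovsky, 1992) in the following form.

**Lemma 4.** *Let $A\succ0$ be a tridiagonal $p\times p$ matrix. Suppose $z$ satisfies $(Az)_i=0$ for $i<p$ and $|z_1|>\epsilon\|z\|$. If $m\ge(n+1)p$, then for each deterministic algorithm there is $Q=[q_1,\dots,q_p]$ with orthonormal columns such that none of the first $p$ queries is an $\epsilon$-solution of*
$$f(X)=\tfrac12\operatorname{tr}(X^\top MX)-q_1^\top Xe_1,\qquad M=I+Q(A-I)Q^\top.$$

*Proof.* On receiving the query $X_t$, choose $q_t$ orthogonal to $q_1,\dots,q_{t-1}$ and to all columns of $X_1,\dots,X_t$. Only the first $t-1$ rows of $Q^\top X_t$ can then be nonzero. Since $A$ is tridiagonal, the answer depends only on $q_1,\dots,q_t$, so the construction is consistent. For $t\le p$,
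$$(Qz)^\top\nabla f(X_t)e_1=(Az)^\top Q^\top X_te_1-z_1=-z_1.$$
Hence $\|\nabla f(X_t)\|_F>\epsilon$, while $\|\nabla f(0)\|_F=1$. ∎

**The term $J\sqrt\kappa E$.** Let $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $p=\lceil\sqrt\kappa E/8\rceil$. With $\Gamma$ the lower shift matrix, take
$$A=\frac{(I-\rho\Gamma)(I-\rho\Gamma)^\top}{(1+\rho)^2},\qquad z_i=\rho^{1-i}.$$
The spectrum of $A$ lies in $[1/\kappa,1]$, and $(Az)_i=0$ for $i<p$. We have $\ln(1/\rho)\le4/\sqrt\kappa$ and $1-\rho^2\ge\kappa^{-1/2}\ge\epsilon$. Therefore
$$z_1/\|z\|\ge\rho^{p-1}\sqrt{1-\rho^2}>\epsilon.$$
Apply Lemma 4 to each of the $J$ problems in turn, with $u_j=o$. This forces at least $J\sqrt\kappa E/8$ queries.

**The term $\sqrt\kappa D^2$.** Let $p=\lfloor\sqrt\kappa D^2/46\rfloor$. If $p<2$, then $\sqrt\kappa(D^2+DP)\le184J$ and the first term suffices. Otherwise define the symmetric matrix $\mathcal L$ by
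$$\phi^\top\mathcal L\phi=\sum_{i<p}(\phi_i-\phi_{i+1})^2+\phi_p^2.$$
With $\Omega=\operatorname{diag}(p,1,\dots,1)$, take
$$A=\tfrac14\Omega^{-1/2}\mathcal L\,\Omega^{-1/2}\preceq I,\qquad z=\Omega^{1/2}\mathbf 1.$$
Since $\mathcal L\mathbf 1=e_p$ and $z_1^2/\|z\|^2>1/2$, Lemma 4 forces more than $p$ queries.

We now locate a preconditioner. Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $A$. From $\phi^\top\mathcal L\phi\ge\|\phi\|_\infty^2/p$ and $\phi^\top\Omega\phi\le2p\|\phi\|_\infty^2$, we get $\lambda_1\ge1/(8p^2)$. Deleting the first row and column of $A$ leaves a matrix with eigenvalues $\sin^2(i\pi/2p)\ge i^2/p^2$, for $1\le i<p$. By interlacing, $\lambda_i\ge i^2/(8p^2)$ for every $i$.

Let $L=\min(I,\kappa M)$, taken spectrally. Then $L/\kappa\preceq M\preceq L$, so $u=(L,I)$ gives a $\kappa$-preconditioner. With $a=p\sqrt{8/\kappa}$,
$$d(o,u)^2\le8\sum_{i\le a}\ln^2\frac ai\le8\int_0^a\ln^2\frac at\,dt=16a\le D^2.$$

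**The term $\sqrt\kappa DP$.** We repeat the static construction, as in Zhang et al. (2018) and Hu et al. (2023). Use a fresh instance of the second kind for each of the first $J'=\min(J,1+\lfloor P/2D\rfloor)$ problems. Keep the objective and comparator fixed afterwards. The path length is at most $2D(J'-1)\le P$.

Since $P\le JD$, we have $J'\ge\frac12(1+P/2D)$. The cost is at least $J'\sqrt\kappa D^2/46=\Omega(\sqrt\kappa(D^2+DP))$. The costlier of the two sequences proves the theorem. ∎

## Appendix C. Omitted Proofs for Section 6

### C.1 Proof of Lemma 3

Write $H=H_\theta$. If there is no violation, Lemma 6 gives a function $\tilde f$ that agrees with all $b+1$ answers and is $\mu$-strongly convex and $\nu$-smooth in $\|\cdot\|_H$. Let $\tilde x$ be its minimizer. ITEM produces the same run on $\tilde f$, so Lemma 7 gives
$$\|\nabla f(z)\|_{H^{-1}}\le\nu\|z-\tilde x\|_H\le\nu\sqrt K(1-K^{-1/2})^b\|x-\tilde x\|_H.$$
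The first claim follows from $\mu\|x-\tilde x\|_H\le\|\nabla f(x)\|_{H^{-1}}$.

Now let $(y,y')$ violate (6). Put $B=B_f(y,y')>0$ and $\tau=B_f(y',y)/(\hat\kappa B)$. By (1), $\tau\in[0,1]$. The violation reads
$$e^{\ell(\theta)}>2B(e^\gamma+\tau e^{-\gamma}).$$
Lemma 6 for $H_u$, with constants $1/\hat\kappa$ and $1$, gives $e^{\ell(u)}\le2B(1+\tau)$. Hence
$$\ell(\theta)-\ell(u)>\ln\frac{e^\gamma+\tau e^{-\gamma}}{1+\tau}\ge\ln\cosh\gamma\ge\frac{\gamma^2}4.\qquad∎$$

### C.2 Proof of Theorem 4

Let $D=d(o,u)$ and $\alpha=-\ln(1-\kappa^{-1/2})$. Implied constants depend only on $\kappa$ and $D$. We may assume that no queried gradient vanishes. Consider a stage $b>16D^2$.

Once $\hat\kappa\ge\kappa$, Lemma 3 and Theorem 1 show that each update lowers $d(\theta,u)^2$ by at least $\eta^2$. At most $D^2/\eta^2=16D^2b^4<b^5$ further updates occur, so $\hat\kappa$ is not raised again. Thus $\hat\kappa\le e^{1/b}\kappa$ throughout the stage, and the number of updates is
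$$V\le b^5(b\ln\kappa+2)=O(b^6).$$

Track $\psi=\ln\|\nabla f(x)\|_{H_\theta^{-1}}$. The factor in Lemma 3 increases with $K$, and $K\le e^{3/b}\kappa$. So each of the $b^7-V$ runs without a violation changes $\psi$ by at most $-\alpha b+O(1)$.

The updates move $\theta$ a total distance of at most $V\eta$. So do the resets, including the one at the end of the stage. Together they raise $\psi$ by at most $V\eta$. Over the stage, $\ln\|\nabla f(x)\|$ therefore changes by at most
$$(b^7-V)(-\alpha b+O(1))+V\eta=-\alpha\,b^7(b+1)+O(b^7).$$
The stage uses $b^7(b+1)$ queries.

Suppose $T$ queries complete exactly $B$ stages, so that $B=O(T^{1/9})$. The stages with $b\le16D^2$ and the unfinished stage use $O((B+1)^8)$ queries. They cannot increase the least gradient norm seen. Summing over the other stages gives
$$\ln\frac{\|\nabla f(\hat x_T)\|}{\|\nabla f(x_0)\|}\le-\alpha T+O\big((B+1)^8\big)=-\alpha T+O(T^{8/9}).$$

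By strong convexity, the function gap is at most a fixed multiple of the squared gradient norm. The algorithm depends on neither $u$ nor $\kappa$, so letting $\kappa\downarrow\kappa_*$ proves the last assertion. ∎

## Appendix D. Technical Lemmas

**Lemma 5** (Sakai, 1996; Bačák, 2014, Chapter 2). *On a Hadamard manifold, the following hold.*

*(a) Projection onto a nonempty closed geodesically convex set is well defined and nonexpansive.*

*(b) For all $\theta,\theta',u$,*
$$d(\theta,u)^2\ge d(\theta',u)^2+d(\theta',\theta)^2-2\langle\mathrm{Exp}_{\theta'}^{-1}\theta,\mathrm{Exp}_{\theta'}^{-1}u\rangle.$$

*(c) If $\ell$ is continuous and geodesically convex, the minimizer in (3) exists, is unique, and satisfies, for every $u$,*
$$2\eta\big(\ell(\theta')-\ell(u)\big)\le d(\theta,u)^2-d(\theta',u)^2-d(\theta,\theta')^2.$$

**Lemma 6** (Taylor et al., 2017, Theorem 4). *Fix an inner product and $0<\mu<\nu$. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a $\mu$-strongly convex, $\nu$-smooth function if and only if, for all $i,j$, with $s=x_i-x_j$ and $v=g_i-g_j$,*
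$$2\Big(1-\frac\mu\nu\Big)\big(f_i-f_j-\langle g_j,s\rangle\big)\ge\frac1\nu\|v\|^2+\mu\|s\|^2-\frac{2\mu}\nu\langle v,s\rangle.$$

In the inner product of $H$ this is (6), because $\langle v,s\rangle=B_f(y,x)+B_f(x,y)$.

**Lemma 7** (Taylor and Drori, 2023). *Fix an inner product and $0<\mu<\nu$, and let $K=\nu/\mu$. Started at $x$, the deterministic method ITEM makes $b$ gradient queries, the first at $x$, and returns a point $z$. For every $\mu$-strongly convex, $\nu$-smooth function with minimizer $x_*$,*
$$\|z-x_*\|^2\le K(1-K^{-1/2})^{2b}\,\|x-x_*\|^2.$$
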